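\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PR}{\textup{\textsf{PR-QLIN}}}

\title{Manipulation in Large Markets: Following the Price\\ Can Be Fragile Where Greed Is Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Leonardos and Piliouras propose a Proportional Response (PR) protocol for large production economies, in which no firm's budget exceeds a $\delta$ fraction of any equilibrium price. We ask how far one such firm can move prices when all other firms run PR. Let $\delta\le 1/10$. We construct markets with $m$ identical goods of sufficiently high value, and an equilibrium starting point, from which one firm multiplies a price by $1+\Omega(\delta\sqrt m)$. With $O(1/\delta^2)$ goods, it can instead take almost all of one good for any prescribed number of rounds. Both manipulations take exponentially long, and both work for every step-size of PR. For fixed $\delta$, the order $\sqrt m$ is optimal: from an equilibrium start, and with sufficiently high valuations, no price grows by more than a factor $1+O(\sqrt{\delta P})$, where $P$ is the sum of the equilibrium prices divided by the smallest one. In contrast, if the firms in these identical-goods markets run Gradient Ascent from equilibrium with a small enough step-size, then all prices stay within $5\delta$ of equilibrium forever, for every $m$.
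\end{abstract}

\section{Introduction}\label{sec:intro}

In blockchain mining and similar distributed production economies, many small firms divide their capital among several goods, and the revenue of each good is shared in proportion to the investments in it. Cheung, Leonardos and Piliouras~\cite{CLP21} compare two ways of learning in such economies. Greedy firms run Gradient Ascent (GA) on their own profits, which can be chaotic for step-sizes of order $1/n$, where $n$ is the number of firms. Price-taking firms run a Proportional Response (PR) protocol, called \PR, which converges to market equilibrium from every positive starting point.

The case for price-taking rests on \emph{largeness}. If every budget is at most a $\delta$ fraction of every equilibrium price, then a firm that departs from equilibrium for one round changes each price by at most a $\delta$ fraction. From this, Proposition~1 of~\cite{CLP21} deduces that market equilibria are approximate Nash equilibria when the firms' profit margins are high enough.

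That argument concerns a single round, while the convergence theorem assumes that every firm follows the protocol. In an open system, one would like a guarantee that combines the two: prices should stay near equilibrium when one small firm behaves arbitrarily and the others keep running \PR. In mining, such a guarantee is needed in every round, since a chain is exposed whenever one miner holds a majority of the investment in it.

\paragraph{Our contribution.}
We show that largeness gives no such guarantee, and we determine how the influence of one firm grows with the number $m$ of goods. Our examples are \emph{uniform} markets, in which all firms assign the same value to all goods and every equilibrium price is $1$. Throughout, $\delta\le1/10$.

Our main result (Theorem~\ref{thm:lower}) is a pair of constructions. Starting from a suitable equilibrium, and provided that the common value of the goods is high enough, a firm with budget $\delta$ can raise a price to $1+\Omega(\delta\sqrt m)$. If $m\ge 61/\delta^2$, it can instead \emph{corner} a good: the other firms all but abandon that good for as many rounds as were planned in advance. The constructions apply to a whole class of multiplicative update rules, so damping PR does not help. After an arbitrarily small change of the valuations, \PR\ reaches the vulnerable state by itself from the even split of all budgets (Corollary~\ref{cor:start}).

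We then prove an upper bound (Theorem~\ref{thm:upper}) for all large markets that start at equilibrium and in which the protocol-following firms have sufficiently high valuations. In uniform markets it reads $1+O(\sqrt{\delta m})$. Hence, for each fixed $\delta$, the worst-case price in such markets is $\Theta(\sqrt m)$. The two bounds do not match in their dependence on $\delta$.

Finally, we show that the fragility comes from the protocol. In a uniform market with common value $v\ge2$ that starts at equilibrium, GA with any step-size up to $1/(2nv)$ keeps all prices within $5\delta$ of equilibrium, whatever the deviating firm does (Theorem~\ref{thm:ga}). Thus there is a single market, with a single starting point, in which price-following firms can be driven out of a good and greedy firms cannot.

These are worst-case results, and they are consistent with the theorems of~\cite{CLP21}. Our manipulations last for a number of rounds that is exponential in a polynomial of $m$, and we do not claim that they are profitable.

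\paragraph{Other Related Work.}
PR was analyzed for peer-to-peer networks in~\cite{WZ07} and for Fisher markets in~\cite{Zhang11}, and it was identified with mirror descent in~\cite{BDX11}. A variant for quasi-linear utilities also appears in~\cite{GK20}. The closest work to ours is that of Cheung, Hoefer and Nakhe~\cite{CHN19}, who prove that PR tracks the equilibrium of an adversarially changing market. Their result is for CES utilities with parameter strictly between $0$ and $1$, and their bound degenerates as the utilities become linear. Our construction shows that tracking can fail in the (quasi-)linear case, even if only one small firm changes its valuations. Other robustness results for PR concern adversarial activation schedules~\cite{KLN23} and stochastically changing markets~\cite{YLCL24}. Strategic behavior has mostly been studied through its effect on the equilibrium itself, both in large markets~\cite{RP76,CT16} and in general ones~\cite{CDZZ12}. We know of no earlier bound on how far a small firm can move the prices along the PR trajectory.

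The idea of exploiting the long memory of multiplicative learners comes from~\cite{BMSW18,DSS19}, and the same memory is shown to slow down last-iterate convergence in~\cite{Cai24}. The difficulty in our setting is that the manipulator is too poor to drive the other firms out of even one good directly, so it has to make them displace each other. Our combinatorial moves are related to chip-firing on a line~\cite{ALSSTW89}, with an added constraint on the entire history of the game. Our upper bound adapts the curve method of Lov\'asz and Simonovits~\cite{LS90}, in the random-threshold form used for evolving sets~\cite{MP05}.

\paragraph{Paper Outline.}
Section~\ref{sec:model} defines the markets and the protocols, and Section~\ref{sec:results} states the results. Sections~\ref{sec:pr} and~\ref{sec:ga} explain the arguments for PR and for GA. The appendix contains all remaining proofs.

\section{Models and Definitions}\label{sec:model}

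There are firms $0,1,\dots,n$ and goods $1,\dots,m$, where $m\ge2$. We fix $0<\delta\le1/10$, and we write $a_+:=\max\{a,0\}$.

\paragraph{Quasi-linear Fisher Market.}
Firm $i$ has a budget $K_i>0$ and a valuation $v_{ij}>0$ for each good $j$. It spends $b_{ij}\ge0$ on good $j$, subject to $\sum_j b_{ij}\le K_i$. The price of good $j$ is $p_j=\sum_i b_{ij}$, the share of firm $i$ is $y_{ij}=b_{ij}/p_j$, and its profit is $u_i=\sum_j(v_{ij}y_{ij}-b_{ij})$.

A spending matrix $\bb^\#$ with positive prices $\bp^\#$ is an \emph{equilibrium spending} if each $\bb_i^\#$ maximizes $\sum_j(v_{ij}/p_j^\#-1)b_{ij}$ over the budget set of firm $i$. The \emph{bang-per-buck ratio} of firm $i$ is $\beta_i:=\max_j v_{ij}/p_j^\#$. If $\beta_i>1$, then at equilibrium firm $i$ spends its whole budget, and only on goods that attain this maximum.

\begin{definition}[Large and uniform markets]
A market is \emph{$\delta$-large} if $K_i\le\delta p_j^\#$ for all $i,j$. It is \emph{uniform with value $v>1$} if $v_{ij}=v$ for all $i,j$ and $\sum_iK_i=m$.
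\end{definition}

The first notion is the one used in~\cite{CLP21}. In a uniform market, firms buy only cheapest goods at equilibrium, so all equilibrium prices are equal. They are at most $1<v$, so all budgets are spent and $\bp^\#=\one$. The equilibrium spendings are therefore the non-negative matrices with row sums $K_i$ and column sums $1$.

\paragraph{Followers and the Deviator.}
Firm $0$ is the \emph{deviator}. In each round $t$ it may submit any bids $\bx^t=\bb_0^t$ within its budget. Firms $1,\dots,n$ are \emph{followers} and run a fixed protocol. We write $s_j^t:=\sum_{i\ge1}b_{ij}^t$, so that $p_j^t=s_j^t+x_j^t$.

\paragraph{Learning Protocols.}
The protocol \PR\ of~\cite{CLP21} is
\begin{equation}\label{eq:pr}
b_{ij}^{t+1}=v_{ij}y_{ij}^t\cdot\min\{1,K_i/S_i^t\},\qquad\text{where }S_i^t:=\sum_k v_{ik}y_{ik}^t .
\end{equation}
For uniform markets, we also consider \emph{multiplicative rules}
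\begin{equation}\label{eq:mult}
b_{ij}^{t+1}=K_i\cdot\frac{b_{ij}^t\,e^{-\varphi(p_j^t)}}{\sum_k b_{ik}^t\,e^{-\varphi(p_k^t)}},
\end{equation}
where $\varphi:(0,\infty)\to\mathbb R$ is strictly increasing. The choice $\varphi(p)=\eta\ln p$ gives PR with step-size $\eta$, and $\varphi(p)=-\eta v/p$ gives exponential weights on the bang-per-buck ratios. If firm $i$ spends its whole budget in round $t$ and all prices in that round are at most $v$, then $S_i^t\ge K_i$, and \eqref{eq:pr} coincides with \eqref{eq:mult} for $\varphi=\ln$.

\emph{Gradient Ascent} with step-size $\eta$ is
\begin{equation}\label{eq:ga}
\bb_i^{t+1}=\mathrm{Proj}_i\big(\bb_i^t+\eta\,\mathbf g_i^t\big),\qquad\text{where } g_{ij}^t:=\frac{\partial u_i}{\partial b_{ij}}(\bb^t)=\frac{v_{ij}(1-y_{ij}^t)}{p_j^t}-1,
\end{equation}
and $\mathrm{Proj}_i$ is the Euclidean projection onto the budget set of firm $i$.

\section{Our Main Results}\label{sec:results}

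\paragraph{Manipulating Proportional Response.}
In the next theorem, the market is at equilibrium in round $0$, and the bids of the deviator are fixed in advance.

\begin{theorem}[One small firm can move the price]\label{thm:lower}
Consider the $\delta$-large uniform market with $m$ goods and value $v$ in which the deviator has budget $\delta$ and $n=m\lceil4/\delta\rceil$ followers have equal budgets and run \PR. Let $T\ge1$ be an integer and let $0<\varepsilon<1$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge4$ and $v\ge1+\delta\sqrt m$, then there are a positive equilibrium spending $\bb^0$ and a sequence of bids of the deviator under which some good has price at least
\[1+\delta(\sqrt m-2)/5\]
in $T$ consecutive rounds.
\item If $m\ge61/\delta^2$ and $v\ge1+\delta$, then there are a positive equilibrium spending $\bb^0$ and a sequence of bids of the deviator under which, in $T$ consecutive rounds, some good has price $\delta/m$ and the deviator's share of it is at least $1-\varepsilon$.
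\end{enumerate}
Both statements also hold, for every $v>1$, if the followers use any given multiplicative rule~\eqref{eq:mult}.
\end{theorem}

The starting points in Theorem~\ref{thm:lower} contain extremely small bids. \PR\ produces such bids by itself whenever a firm slightly prefers one good to another, and this lets us dispense with the special starting point.

\begin{corollary}\label{cor:start}
Let $\bb^0,\dots,\bb^{t^*}$ be a \PR\ trajectory given by Theorem~\ref{thm:lower}, and let $\gamma>0$. There are an integer $N$ and valuations within $\gamma$ of $v$, with equilibrium prices within $\gamma$ of $1$, such that the following holds. If all firms start from $b_{ij}=K_i/m$ and make $N$ updates of \PR, and the deviator then bids $\bx^1,\dots,\bx^{t^*}$, then for each $0\le t\le t^*$ the spending in round $N+t$ is entrywise within $\gamma$ of $\bb^t$.
\end{corollary}

\begin{remark}
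The deviator can itself be a firm that runs \PR, but whose valuations change over time. Its bids in our construction are positive and sum to $\delta$, so \eqref{eq:pr} generates them from the valuations $v_{0j}^t=x_j^{t+1}/y_{0j}^t$. These changes barely affect the equilibrium. At any equilibrium the followers spend $m-\delta$ on the cheapest goods, so every price is at least $1-\delta/m>\delta$. Firm $0$ alone cannot pay for a dearer good, so all prices are equal and lie in $[1-\delta/m,1]$. Theorem~\ref{thm:lower} is thus also a lower bound on the error with which \PR\ tracks a changing market.
\end{remark}

\paragraph{The Limit of Manipulation.}
The upper bound does not require uniformity.

\begin{theorem}\label{thm:upper}
Consider a $\delta$-large market, and put
\[P:=\frac{\sum_j p_j^\#}{\min_j p_j^\#},\qquad \Lambda:=1+5\delta+\sqrt{8\delta P}.\]
Suppose that $\beta_i\ge\Lambda$ for every follower, and that the followers run \PR\ from an equilibrium spending. Then for all bids of the deviator, all rounds $t$ and all goods $j$,
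\[(1-2\delta P)\,p_j^\#\ \le\ s_j^t\ \le\ p_j^t\ \le\ \Lambda\,p_j^\# .\]
\end{theorem}

In a uniform market, $P=m$ and $\beta_i=v$. For $v\ge\Lambda$ and fixed $\delta$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the worst-case price reachable from equilibrium is $\Theta(\sqrt m)$. They also place the number of goods needed for cornering in such markets between $1/(2\delta)$ and $\lceil61/\delta^2\rceil$.

\paragraph{Robustness of Gradient Ascent.}
For GA, the influence of the deviator does not grow with $m$.

\begin{theorem}\label{thm:ga}
Consider a $\delta$-large uniform market with value $v\ge2$. Suppose that the $n$ followers run GA with step-size $0<\eta\le1/(2nv)$ from an equilibrium spending. Then $|p_j^t-1|\le5\delta$ for all bids of the deviator, all rounds $t$ and all goods $j$.
\end{theorem}

For instance, take $v=2$ and the market and starting point of Theorem~\ref{thm:lower}(b). Against \PR, the deviator reaches a share of $1-\varepsilon$. Against GA with $\eta=1/(4n)$, its share of any good never exceeds $2\delta$.

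\section{Proportional Response Dynamics}\label{sec:pr}

Under a multiplicative rule, a follower's portfolio depends only on its initial bids and on the cumulative sums $\sum_{u<t}\varphi(p_j^u)$. The initial bids can therefore act as a timer. A follower that keeps nearly all its money on good $k$ switches to good $j$ once $k$ has been dearer than $j$ for long enough. If $k$ has \emph{never} been cheaper than $j$, then the timer can be set for any desired moment without going off earlier. The deviator can afford to trigger a switch between two goods on which the followers spend equally, and each such switch makes the spending a little more uneven. We prove Theorem~\ref{thm:lower} by first scheduling these switches in a combinatorial game, and then realizing the schedule in the market.

\paragraph{A Chip Game.}
There are $m$ piles, each of which initially holds $B\ge1$ chips. The \emph{level} $h_j$ of pile $j$ is its number of chips minus $B$, so $\sum_jh_j=0$. Piles will be goods, and chips will be followers.

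\begin{definition}[Moves, quotes and admissibility]
A \emph{move} $k\to j$ takes one chip from a non-empty pile $k$ to another pile $j$ with $h_j\le h_k$. Its vector $f$ of \emph{quotes} is defined from the levels before the move by
\[f_j=h_j+1,\qquad f_k=\max\{h_k,\,h_j+2\},\qquad f_l=h_l\quad\text{for }l\ne j,k.\]
A sequence of moves with quotes $f^1,\dots,f^R$ is \emph{admissible} if, whenever its $r$-th move is $k\to j$, we have $f_k^{r'}\ge f_j^{r'}$ for all $r'<r$.
\end{definition}

The quotes encode the prices that the deviator will impose. For a move $k\to j$ we have $f_k>f_j$ and $1\le\sum_lf_l\le3$. Moreover, the quote of every pile is at least its level, both before and after the move.

Admissibility prevents a pile that was once above another from ever receiving a chip from it. We get around this by keeping a staircase of piles at levels $1,2,3,\dots$ and letting untouched piles climb it. A climber takes one chip from each step that it passes, and it has never been above any of them. The staircase grows from height $c$ to height $c+1$ after $c+1$ climbs, which is the source of the square root.

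\begin{lemma}\label{lem:climb}
If $H\ge1$ is an integer and $m\ge H(H+1)$, then some admissible sequence, with all quotes at most $H+1$, ends with a pile at level $H$.
\end{lemma}

Emptying a pile needs one more idea. The deviator can only add money, so the quotes are not symmetric between giving and receiving. We first lift all the piles that will later descend, in the reverse order of their descents.

\begin{lemma}\label{lem:dive}
If $m\ge7B(B+1)/2$, then some admissible sequence, with all quotes at most $3$, ends with an empty pile.
\end{lemma}

\paragraph{From Chips to Firms.}
Put $B:=\lceil4/\delta\rceil$. In the market of Theorem~\ref{thm:lower}, each of the $mB$ followers has budget $\tau:=(1-\delta/m)/B$. Since $\delta\le1/10$, we have $B\le4.1/\delta$ and $\delta/5\le\tau\le\delta/4$. Given an admissible sequence of $R\ge1$ moves, let $f^{R+1}$ be the vector of final levels. For $1\le r\le R+1$, define
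\begin{equation}\label{eq:q}
q_j^r:=\tau(B+f_j^r)+\xi_r,\qquad \xi_r:=\frac1m\Big(\delta-\tau\sum_lf_l^r\Big)\in\Big[\frac{\delta}{4m},\frac\delta m\Big].
\end{equation}
Each $\bq^r$ is positive and has sum $m$. Also $q_j^r\le1+\tau f_j^r$, with equality for $r=R+1$.

\begin{lemma}\label{lem:realize}
Fix an admissible sequence, a multiplicative rule, an integer $T\ge1$ and $0<\varepsilon<1$. There are a positive equilibrium spending $\bb^0$ and positive bids of the deviator, with sum $\delta$ in each round, such that round $0$ is followed by phases $1,\dots,R+1$ with the following properties. The last phase has $T$ rounds, and in every round $t$ of phase $r$,
\[\bp^t=\bq^r\qquad\text{and}\qquad s_j^t\le\tau(B+f_j^r)+\frac{\varepsilon\delta}{4m}\quad\text{for all }j.\]
\end{lemma}

Each phase is much longer than all later phases together. Hence a follower that has switched cannot switch back before the end, even if its new good becomes far dearer than its old one.

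\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let the followers use a multiplicative rule. For (a), apply Lemmas~\ref{lem:climb} and~\ref{lem:realize} with $H=\lfloor\sqrt m\rfloor-1$. In the last phase some good has price $1+\tau H\ge1+\delta(\sqrt m-2)/5$.

For (b), we have $7B(B+1)/2\le3.5\cdot4.1\cdot4.2/\delta^2\le m$, so Lemmas~\ref{lem:dive} and~\ref{lem:realize} apply. In the last phase the empty pile has price $\xi_{R+1}=\delta/m$, and the followers spend at most $\varepsilon\delta/(4m)$ on it.

All prices are at most $1+\tau(H+1)\le1+\delta\sqrt m$ in (a), and at most $1+3\tau\le1+\delta$ in (b). Under the stated conditions on $v$, the trajectory for $\varphi=\ln$ is therefore a trajectory of \PR.
\end{proof}

\paragraph{The Upper Bound.}
To prove Theorem~\ref{thm:upper}, we bound the followers' spending on all sets of goods at once. Rescale budgets, valuations and bids so that $\min_jp_j^\#=1$; this commutes with \eqref{eq:pr}. Write $\pi_j:=p_j^\#$ and $\pi(J):=\sum_{j\in J}\pi_j$, and define $s^t(J)$ in the same way. Let $\psi(u):=u^2$ for $|u|\le1$ and $\psi(u):=2|u|-1$ otherwise. The next lemma says that one round of PR averages the spending over sets, and that the deviator can add to a set only to the extent that this averaging is spread out.

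\begin{lemma}\label{lem:step}
Suppose that $K_0\le\delta$ and that all prices in round $t$ are positive. Suppose also that each follower $i$ spends its whole budget in round $t$, only on goods with $v_{ij}=\beta_i\pi_j$, and has $S_i^t\ge K_i$. Then for every set $J$ of goods there is a random set $\tilde J$ with $\E\,\pi(\tilde J)=\pi(J)$ and
\[s^{t+1}(J)\ \le\ \E\Big[s^t(\tilde J)+2\delta\,\psi\big(\pi(\tilde J)-\pi(J)\big)\Big].\]
\end{lemma}

Consequently, a bound of the form $s^t(J)\le\pi(J)+G(\pi(J))$ is preserved whenever $G$ is concave enough to absorb the last term. Curvature of order $\delta$ suffices, and it is needed only until $G$ exceeds the total amount $P$ of money. A parabola with this curvature and height has initial slope of order $\sqrt{\delta P}$. The details are in Appendix~\ref{app:upper}.

\section{Gradient Ascent Dynamics}\label{sec:ga}

The construction of Section~\ref{sec:pr} relies on followers that move money to an expensive good while much cheaper goods are available. They ignore the cheap goods because their bids on them are tiny and can only grow multiplicatively.

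An additive update has no such blind spot. Under GA, a firm raises its bid on a good only if the marginal profit of that good exceeds its average marginal profit over \emph{all} goods, including those on which it spends nothing. In a uniform market, this confines the followers' spending on each good to at most $1+O(\delta/m)$. Their total spending is at least $m-\delta$, so no good can fall more than $O(\delta)$ below $1$. Appendix~\ref{app:ga} turns this into an induction that proves Theorem~\ref{thm:ga}.

\section{Conclusions}\label{sec:conclusions}

Largeness limits the influence of one firm on the equilibrium, but it does not by itself limit that firm's influence on the PR trajectory. In uniform markets with high valuations and fixed $\delta$, the worst-case influence from an equilibrium start is of order $\sqrt m$ under \PR, and it is at most $5\delta$ under GA with a small step-size. Which protocol is the more stable one thus depends on whether every firm can be trusted to follow it. We leave open the exact dependence on $\delta$, and in particular whether a good can be cornered with $o(1/\delta^2)$ goods. We also do not know to what extent the robustness of GA extends beyond uniform markets.

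\appendix

\section{Missing Proofs in Section~\ref{sec:pr}}

We call a pile \emph{untouched} if it has not yet taken part in a move. Its level and all its quotes so far are $0$.

\subsection{Proof of Lemma~\ref{lem:climb}}

Suppose that piles $k_1,\dots,k_{a-1}$ are at levels $1,\dots,a-1$, where $a\ge1$. A \emph{climb of height $a$} takes two untouched piles $j$ and $k_0$ and makes the moves
\[k_0\to j,\quad k_1\to j,\quad\dots,\quad k_{a-1}\to j.\]
Just before the move $k_\ell\to j$, both piles are at level $\ell\ge0$, so the move is allowed. Afterwards the \emph{climber} $j$ is at level $a$, and each $k_\ell$ is at level $\ell-1$.

\paragraph{Admissibility.}
Consider any sequence of climbs. The move $k_0\to j$ is between two untouched piles, so their earlier quotes agree. Now let $\ell\ge1$. Only climbers receive chips, so $k_\ell$ is a former climber. Its level rose during its own climb and has since only fallen, to its present value $\ell$. Hence its levels, and so its quotes, have always been non-negative. The quotes of $j$ before the current climb were $0$. In the earlier moves of the current climb, the quotes of $j$ are $1,\dots,\ell$, and the quote of $k_\ell$ is $\ell$. So the sequence is admissible.

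\paragraph{Schedule.}
Suppose that the occupied positive levels are exactly $1,\dots,c$, with one pile each. Initially this holds with $c=0$. Perform climbs of heights $c+1,c,\dots,1$. By downward induction on $a$, the occupied positive levels after the climb of height $a$ are
\[\{1,\dots,a-2\}\cup\{a,\dots,c+1\},\]
again with one pile each. Thus each of these climbs is possible, and at the end the occupied positive levels are $1,\dots,c+1$. Doing this for $c=0,\dots,H-1$ takes $H(H+1)/2$ climbs and uses $H(H+1)$ piles. No level exceeds $H$, and every move is between piles of level at most $H-1$, so no quote exceeds $H+1$.\qed

\subsection{Proof of Lemma~\ref{lem:dive}}

Let $D:=B(B+1)/2$ and choose piles $d_1,\dots,d_D$, which we call \emph{divers}. Each diver will use six other piles as helpers, so $7D$ piles suffice.

\paragraph{Preparation.}
For $e=D,D-1,\dots,1$, take three untouched helpers $u_1,u_2,u_3$ and make the moves
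\[u_1\to u_2,\qquad u_3\to d_e,\qquad u_2\to d_e.\]
The first two moves are between untouched piles. In these two moves $u_2$ has quotes $1,1$ and $d_e$ has quotes $0,1$, and then both are at level $1$. So the third move is allowed and admissible, and it leaves $d_e$ at level $2$. During the preparation all quotes are at most $3$, and those of divers lie in $\{0,1,2\}$. If $e'<e$, then $d_{e'}$ is untouched until $d_e$ has reached level $2$. Hence
\begin{equation}\label{eq:order}
f_{d_e}\ge f_{d_{e'}}\quad\text{in every move of the preparation, whenever }e'<e.
\end{equation}

\paragraph{Dives.}
The divers now descend in the order $d_1,\dots,d_D$. Let $1\le a\le B$, and suppose that earlier divers $j_1,\dots,j_{a-1}$ are at levels $-1,\dots,-(a-1)$. In a \emph{dive of depth $a$}, the next diver $d$ first gives one chip to each of three untouched helpers, which takes it from level $2$ to level $-1$. It then makes the moves
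\[d\to j_1,\quad\dots,\quad d\to j_{a-1}.\]
Just before the move $d\to j_\ell$, both piles are at level $-\ell>-B$. So all moves of the dive are allowed. Afterwards $d$ is at level $-a$, and each $j_\ell$ is at level $-(\ell-1)$. During the dives, every receiving pile has level at most $0$ before the move, and all levels are at most $2$. Hence all quotes during the dives are at most $2$.

\paragraph{Admissibility.}
The three moves to helpers are admissible because all earlier quotes of $d$ are non-negative. For a move $d\to j_\ell$, we compare the earlier quotes of the two piles in three periods.
\begin{itemize}[itemsep=1pt]
\item During the preparation, \eqref{eq:order} applies.
\item During earlier dives, the quote of $d$ is $2$, and that of $j_\ell$ is at most $2$.
\item During the current dive, the quote of $j_\ell$ is $-\ell$. The quote of $d$ is at least its level, which is at least $-\ell$.
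\end{itemize}

\paragraph{Schedule.}
Dives change the set of negative levels occupied by divers exactly as climbs change the set of occupied positive levels, with signs reversed. Using the schedule from the proof of Lemma~\ref{lem:climb} with $H=B$, after $D$ dives some diver is at level $-B$. That pile is empty.\qed

\subsection{Proof of Lemma~\ref{lem:realize}}

\paragraph{Step 1: the planned prices.}
Let $c$ be the minimum of $\varphi(q_k^r)-\varphi(q_j^r)$ over $r\le R$, where $k\to j$ is the $r$-th move. Since $f_k^r>f_j^r$, we have $c>0$. Let $C$ be the maximum of $|\varphi(q_k^r)-\varphi(q_j^r)|$ over all $r\le R+1$ and all goods $j,k$. Choose $L>0$ with $me^{-L}\le\varepsilon\delta/(4m)$. Set $T_{R+1}:=T$, and choose positive integers $T_R,\dots,T_1$, in this order, such that
\begin{equation}\label{eq:lengths}
c\,T_r\ \ge\ 2L+C\sum_{r'>r}T_{r'}.
\end{equation}
Put $t_1:=1$ and $t_{r+1}:=t_r+T_r$. Phase $r$ consists of the rounds $t_r,\dots,t_{r+1}-1$, and the \emph{planned} price vector in each of them is $\bq^r$. For $1\le t\le t_{R+2}$, let $A_j^t$ be the sum of $\varphi$ over the planned prices of good $j$ in rounds $1,\dots,t-1$.

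\paragraph{Step 2: the initial bids.}
Identify the $mB$ chips with the followers, and in each move let an arbitrary chip of the giving pile be the one that is moved. Fix a chip $i$. Suppose that it starts on pile $j_0$ and is moved to $j_1,\dots,j_e$ in moves $r_1<\dots<r_e$, where possibly $e=0$. These piles are distinct. Indeed, for $1\le\ell\le e$, admissibility of the later moves of this chip gives
\[f^{r_\ell}_{j_{\ell-1}}>f^{r_\ell}_{j_\ell}\ge f^{r_\ell}_{j_{\ell+1}}\ge\dots\ge f^{r_\ell}_{j_e}.\]
We can therefore choose real numbers $w_{j_0},\dots,w_{j_e}$ such that the functions
\[z_\ell(t):=\big(w_{j_\ell}-A^t_{j_\ell}\big)-\big(w_{j_{\ell-1}}-A^t_{j_{\ell-1}}\big)\]
satisfy $z_\ell(t_{r_\ell})=-L$ for $\ell=1,\dots,e$. For each other good $j$, choose $w_j$ so small that
\begin{equation}\label{eq:off}
w_j-A_j^t\le w_{j_0}-A_{j_0}^t-L\qquad\text{for all }1\le t\le t_{R+2}.
\end{equation}
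Define the planned bids of follower $i$ by
\begin{equation}\label{eq:planned}
b_{ij}^t:=\tau\cdot\frac{\exp(w_j-A_j^t)}{\sum_k\exp(w_k-A_k^t)}\quad\text{for }t\ge1,\qquad b_{ij}^0:=b_{ij}^1 .
\end{equation}

\paragraph{Step 3: each follower stays with its chip.}
In a round of phase $r$, the function $z_\ell$ changes by $\varphi(q^r_{j_{\ell-1}})-\varphi(q^r_{j_\ell})$. By admissibility, this is non-negative for $r<r_\ell$. It is at least $c$ for $r=r_\ell$, and at least $-C$ for $r>r_\ell$. Together with \eqref{eq:lengths}, this gives
\begin{equation}\label{eq:lock}
z_\ell(t)\le-L\ \text{ for }1\le t\le t_{r_\ell},\qquad z_\ell(t)\ge L\ \text{ for }t_{r_\ell+1}\le t\le t_{R+2}.
\end{equation}
Call a pile a \emph{home} of the chip in phase $r\le R$ if the chip lies on it just before or just after move $r$. In phase $R+1$, its home is its final pile.

Let $t$ be a round of phase $r$, and let $j$ not be a home. There are three cases: $j=j_{\ell-1}$ with $r_\ell<r$; or $j=j_\ell$ with $r_\ell>r$; or the chip never visits $j$. In each case, \eqref{eq:lock} or \eqref{eq:off} provides another good whose exponent in \eqref{eq:planned} exceeds that of $j$ by at least $L$. Hence $b_{ij}^t\le\tau e^{-L}$.

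The number of chips for which $j$ is a home is the larger of the sizes of pile $j$ before and after the move (or its final size, if $r=R+1$). This is at most $B+f_j^r$. The followers' budgets sum to less than $m$, so the planned bids satisfy
\begin{equation}\label{eq:sbound}
s_j^t\ \le\ \tau(B+f_j^r)+me^{-L}\ \le\ \tau(B+f_j^r)+\frac{\varepsilon\delta}{4m}\ <\ q_j^r .
\end{equation}
At $t=1$, all $z_\ell(t)$ are at most $-L$, so each follower bids at most $\tau e^{-L}$ on each good other than its initial pile. Thus $s_j^0=s_j^1\le\tau B+me^{-L}<1$.

\paragraph{Step 4: the bids of the deviator.}
Let $x_j^0:=1-s_j^0$, and let $x_j^t:=q_j^r-s_j^t$ in each round $t$ of phase $r$. By Step~3 these bids are positive, and in each round they sum to $m-(m-\delta)=\delta$. The matrix $\bb^0$ is positive, exhausts all budgets and has column sums $1$, so it is an equilibrium spending. Since all prices in round $0$ are equal, the first update leaves the followers' bids unchanged. If the followers make their planned bids in a round $t\ge1$, then the prices are the planned ones, and \eqref{eq:mult} yields the planned bids of round $t+1$. By induction the plan is the actual trajectory, and \eqref{eq:sbound} completes the proof.\qed

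\subsection{Proof of Corollary~\ref{cor:start}}

We use the following facts from~\cite[Section~4]{CLP21}. On the compact set of feasible spendings, let
\[F(\bb)=-\sum_{i,j}b_{ij}\ln v_{ij}+\sum_i\Big(K_i-\sum_jb_{ij}\Big)+\sum_jp_j\ln p_j .\]
The minimizers of $F$ are the equilibrium spendings. If all firms make $N$ updates of \PR\ from a positive point $\bb^\circ$, then the resulting value of $F$ exceeds the minimum by at most $\KL(\bb^\#\|\bb^\circ)/N$, where $\bb^\#$ is a minimizer.

For each $N$, consider the valuations $v_{ij}:=v\cdot(b_{ij}^0)^{1/N}$, for all firms including firm $0$. Let $F_N$ be the corresponding objective, and let $\mathbf c^N$ be the spending after $N$ updates from $b^\circ_{ij}=K_i/m$. As $N\to\infty$, the valuations tend to $v$, and $F_N$ tends uniformly to the objective of the uniform market. Also, $\KL(\cdot\|\bb^\circ)$ is bounded on the feasible set. Hence every limit point $\mathbf c$ of $(\mathbf c^N)$ is an equilibrium spending of the uniform market, and so it has the same row and column sums as $\bb^0$. The same argument applied to minimizers of $F_N$ shows that the equilibrium prices tend to $\one$.

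Each update \eqref{eq:pr} multiplies $b_{ij}$ by $v_{ij}$, by a factor that depends only on $i$, and by a factor that depends only on $j$. So the matrix $(c_{ij}^N/b_{ij}^0)$ has rank one. Its limit $(c_{ij}/b_{ij}^0)$ is non-negative, has rank at most one, and has no zero row or column. Therefore $c_{ij}/b_{ij}^0=\alpha_i\mu_j$ with positive $\alpha_i$ and $\mu_j$. The standard uniqueness argument for matrix scaling now applies. Equality of the row and column sums gives
\[\sum_{i,j}(c_{ij}-b_{ij}^0)\ln\frac{c_{ij}}{b_{ij}^0}=\sum_{i,j}(c_{ij}-b_{ij}^0)(\ln\alpha_i+\ln\mu_j)=0.\]
Each term on the left is non-negative and vanishes only if $c_{ij}=b_{ij}^0$. Thus $\mathbf c^N\to\bb^0$.

The update \eqref{eq:pr} is continuous in the valuations and the spending wherever the spending is positive. Hence the next $t^*$ rounds converge to $\bb^1,\dots,\bb^{t^*}$, and any sufficiently large $N$ works.\qed

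\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:upper}}\label{app:upper}

Recall that $\pi_j\ge1$ for all $j$, and that $\sum_j\pi_j=P$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We omit the superscript $t$. Put $\rho_j:=p_j/\pi_j$, and for each follower put $Y_{ij}:=b_{ij}/\rho_j$ and $Y_i:=\sum_jY_{ij}$. By the assumptions, $v_{ij}y_{ij}=\beta_iY_{ij}$, so
\[b_{ij}^{t+1}=K_iY_{ij}/Y_i,\qquad K_i=\sum_kY_{ik}\rho_k .\]
Define the $m\times m$ matrix $Q$ by
\[Q_{jk}:=\sum_{i\ge1}\frac{Y_{ij}Y_{ik}}{Y_i}+\one[j=k]\,\frac{x_j}{\rho_j}.\]
It is symmetric, entrywise non-negative and positive semidefinite. Its $j$-th row sum is $p_j/\rho_j=\pi_j$, and $(Q\rho)_j=s_j^{t+1}+x_j$.

Let $z:=\pi(J)$ and $\omega_k:=(Q\one_J)_k/\pi_k\in[0,1]$. Then $\sum_k\pi_k\omega_k=z$, and
\[s^{t+1}(J)+\sum_{j\in J}x_j=\one_J^\top Q\rho=\sum_k\omega_k(s_k+x_k).\]
Since $\omega_k\le1$ and $x_k\le\delta\le\delta\pi_k$, it follows that
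\[s^{t+1}(J)\le\sum_k\omega_ks_k+\delta\sum_{k\notin J}\pi_k\omega_k=\sum_k\omega_ks_k+\delta\big(z-\one_J^\top Q\one_J\big).\]
Let $\Pi:=\mathrm{diag}(\pi)$. The matrix $\Pi^{-1/2}Q\Pi^{-1/2}$ is positive semidefinite and similar to the stochastic matrix $\Pi^{-1}Q$, so its eigenvalues lie in $[0,1]$. Hence $\one_J^\top Q\one_J\ge\one_J^\top Q\Pi^{-1}Q\one_J=\sum_k\pi_k\omega_k^2$, and we obtain
\begin{equation}\label{eq:onestep}
s^{t+1}(J)\le\sum_k\omega_ks_k+\delta\sum_k\pi_k\omega_k(1-\omega_k).
\end{equation}

Let $\tilde J:=\{k:\omega_k>U\}$, with $U$ uniform on $[0,1]$, and let $Z:=\pi(\tilde J)$. Then $\E Z=z$ and $\E\,s(\tilde J)=\sum_k\omega_ks_k$. Let $\tilde J'$ be an independent copy of $\tilde J$, and let $Z':=\pi(\tilde J')$. The two sets are nested, so $|Z-Z'|$ is the $\pi$-weight of their symmetric difference. It is thus either $0$ or at least $1$, and
\[\E|Z-Z'|=2\sum_k\pi_k\omega_k(1-\omega_k).\]
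The function $\psi$ is even and convex, and $\psi(u)\ge|u|/2$ if $u=0$ or $|u|\ge1/2$. Therefore
\[\psi(Z-z)+\psi(Z'-z)\ \ge\ 2\,\psi\Big(\frac{Z-Z'}2\Big)\ \ge\ \frac{|Z-Z'|}2 .\]
Taking expectations gives $\sum_k\pi_k\omega_k(1-\omega_k)\le2\,\E\,\psi(Z-z)$. Substituting this into \eqref{eq:onestep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By largeness, $K_0\le\delta<1$, so initially some follower bids on each good. The update \eqref{eq:pr} preserves the support of each follower's bids. Thus all prices stay positive, and follower $i$ only ever bids on goods with $v_{ij}=\beta_i\pi_j$.

Let $a:=1+\sqrt{P/(2\delta)}$, and define the concave differentiable functions
\[G_1(z):=2\delta z(P-z),\qquad G_2(z):=2\delta\big(a^2-(a-z)_+^2\big).\]
Both are non-negative on $[0,P]$. For each $G\in\{G_1,G_2\}$ and each $z\in[0,P]$, either $G(z)\ge P$ or
\begin{equation}\label{eq:curv}
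G(z+u)\le G(z)+G'(z)\,u-2\delta\,\psi(u)\qquad\text{for all }u\in\mathbb R .
\end{equation}
For $G_1$, \eqref{eq:curv} follows from $\psi(u)\le u^2$. For $G_2$ and $z\ge a-1$, we have $G_2(z)\ge2\delta(a^2-1)\ge P$. For $z<a-1$, the function $G_2$ has second derivative $-4\delta$ on $[z-1,z+1]$ and is concave elsewhere, and integrating twice gives \eqref{eq:curv}.

We show by induction on $t$ that every follower spends its whole budget, and that
\begin{equation}\label{eq:inv}
s^t(J)\le\pi(J)+G(\pi(J))\qquad\text{for all sets $J$ and both }G\in\{G_1,G_2\}.
\end{equation}
At $t=0$ this holds because $\beta_i>1$ and $s^0(J)\le\pi(J)$. In particular, the followers' budgets sum to a number in $[P-\delta,P]$.

Assume the claim for $t$. Since $G_2(z)\le4\delta az$ for $z\ge0$, taking $J=\{j\}$ gives
\begin{equation}\label{eq:top}
p_j^t\le(1+4\delta a)\pi_j+\delta\le\Lambda\pi_j .
\end{equation}
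Hence $S_i^t=\beta_i\sum_jb_{ij}^t\pi_j/p_j^t\ge\beta_iK_i/\Lambda\ge K_i$. So the followers spend their whole budgets in round $t+1$, and Lemma~\ref{lem:step} applies. Fix $J$ and $G$, and let $z:=\pi(J)$. If $G(z)\ge P$, then \eqref{eq:inv} holds in round $t+1$ because $s^{t+1}(J)\le P$. Otherwise, let $Z:=\pi(\tilde J)$. Using Lemma~\ref{lem:step}, the induction hypothesis, \eqref{eq:curv} and $\E Z=z$, we get
\[s^{t+1}(J)\le\E\big[Z+G(Z)+2\delta\,\psi(Z-z)\big]\le z+G(z).\]
This completes the induction, and \eqref{eq:top} is the claimed upper bound. For the lower bound, apply \eqref{eq:inv} with $G_1$ to the set of all goods other than $j$:
\[s_j^t\ \ge\ (P-\delta)-(P-\pi_j)-2\delta\pi_j(P-\pi_j)\ \ge\ (1-2\delta P)\pi_j,\]
where the last step uses $2\delta\pi_j^2\ge\delta$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:ga}}\label{app:ga}

\begin{proof}[Proof of Theorem~\ref{thm:ga}]
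Let $\theta:=m/(m-4\delta)$, and note that $0\le(m-1)(\theta-1)\le4\delta$. We show by induction on $t$ that every follower spends its whole budget and that $s_j^t\le\theta$ for all $j$. This holds at $t=0$.

Assume the claim for $t$. The followers' budgets sum to at least $m-\delta$, so
\begin{equation}\label{eq:band}
1-5\delta\ \le\ m-\delta-(m-1)\theta\ \le\ s_j^t\ \le\ p_j^t\ \le\ \theta+\delta\ \le\ 1+5\delta .
\end{equation}
In particular $1/2\le s_j^t\le p_j^t\le3/2$ and $y_{ij}^t\le2\delta\le1/5$. Since $v\ge2$, this gives $g_{ij}^t\ge2\cdot\frac45\cdot\frac23-1>0$. The point $\bb_i^t+\eta\,\mathbf g_i^t$ is therefore positive and exceeds the budget. Its projection exhausts the budget and has the form
\[b_{ij}^{t+1}=\big(b_{ij}^t+\eta(g_{ij}^t-\lambda_i)\big)_+\]
for some $\lambda_i$. Summing over $j$ and dropping the positive parts gives $\sum_j(g_{ij}^t-\lambda_i)\le0$. Hence
\[\lambda_i\ \ge\ \frac vm\sum_j\Big(\frac1{p_j^t}-\frac{b_{ij}^t}{(p_j^t)^2}\Big)-1\ \ge\ v\Big(1-\frac{4\delta}m\Big)-1\ =\ \frac v\theta-1 .\]
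Here we used $\sum_j1/p_j^t\ge m$, which follows from $\sum_jp_j^t\le m$, together with $p_j^t\ge1/2$ and $K_i\le\delta$.

On the other hand, $g_{ij}^t\le v/s_j^t-1$. As $s_j^t\le\theta$, we conclude that $b_{ij}^{t+1}\le b_{ij}^t+\eta v\,(1/s_j^t-1/\theta)$. Summing over the $n$ followers, and using $n\eta v\le1/2\le s_j^t\theta$, we obtain
\[s_j^{t+1}\ \le\ s_j^t+\frac{n\eta v}{s_j^t\,\theta}\,(\theta-s_j^t)\ \le\ \theta .\]
This completes the induction, so \eqref{eq:band} holds in every round.
\end{proof}

\end{document}
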